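\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\D}{\Delta}
\newcommand{\s}{\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[The Dynamic Heat Equation on Time Scales]
{Null Controllability of the Dynamic Heat Equation\\on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the implicit dynamic heat equation on an arbitrary compact time
scale, in a smooth bounded domain, with a control acting on an open,
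nondense subregion. Blow-up of the scalar equation
$w^\Delta=R^{-2}w\log^2w$ assigns a length to the time scale. We prove that
a linear feedback brings every state to rest if this length exceeds one
constant of the geometry, and that null controllability fails if it is
below another. Thus null controllability holds for every geometry if and
only if the length is infinite. This is so whenever the time scale has
Hausdorff dimension greater than $1/2$, and the value $1/2$ is sharp. In
one space dimension, on the grid $Tj/(j+1)$, the minimal control time is
$d^2/(4\log^2(1+\sqrt2))$, where $d$ is the greatest distance to the
control region.
\end{abstract}

\maketitle

\section{Introduction}

Hilger's calculus \cite{Hi,BP} makes it possible to pose a control problem
on any closed set of times, and much of finite-dimensional linear systems
theory has been developed in that generality \cite{DGJM}. In particular,
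Jackson, Davis, Gravagne, and Marks \cite{JDGM} obtained feedback with a
prescribed decay rate from bounds on a controllability Gramian over a
moving window. They also asked whether such bounds are reasonable, and
whether one form of window serves all time scales. For their plants they
proposed a fixed number of jumps or a fixed length of time. These questions
become much more delicate if the lower bound on the Gramian is to be
independent of the dimension, as it must be for a partial dynamic equation
\cite{Ja}. Which time scales support such a bound?

We answer this for the heat equation $y^\D=-Ly^\s+\chi u$, where $L$ is the
positive Dirichlet Laplacian of a smooth bounded domain $\Omega$ and $\chi$
is the indicator of an open, nondense set $\omega$. Here a dimension-free
lower bound is equivalent to null controllability. The two canonical cases
have opposite answers. On an interval of time the equation is null
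controllable \cite{LR}. On a finite uniform grid it is the implicit Euler
scheme, which is not \cite{Zh}. Work on discrete time has therefore dealt
with filtered data or with a small terminal error
\cite{Zh,EV,BHL,BH,LW}. We know of no criterion for the time scales in
between.

Our main result, Theorem~\ref{main}, supplies one. A scalar dynamic
equation defines a length $R_*(\T)\in[0,\infty]$, and with
$d=\sup_{x\in\Omega}\dist(x,\omega)$ we prove
\[
 R_*(\T)>C(\Omega,\omega)\ \Longrightarrow\ \text{null controllability}
 \ \Longrightarrow\ R_*(\T)\ge d/12 .
\]
No regularity is required of the compact time scale $\T$. The same scalar
equation determines the windows of the feedback and limits the decay
obtainable by any input. It follows that the middle-thirds Cantor set
supports null controllability for every geometry, and the middle-half Cantor
set for none. For steps $\mu_j\sim\tau/j^2$ the answer depends on the size
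of the domain, and we find the exact threshold for monotone steps in one
space dimension. We also show that $n$ implicit Euler steps permit a
terminal error $n^{-(1-\eta)n}$, for any $\eta>0$, with inputs bounded
independently of $n$, and that the worst-case error is always at least
$(Cn)^{-n}$.

This problem differs from that of controlling the ordinary heat flow at a
restricted set of times \cite{AEWZ,PWX,BM}. There a mode is damped by
$e^{-\mu\lambda}$ across a gap of length $\mu$, while here it is damped
only by $(1+\mu\lambda)^{-1}$. Geometrically converging times suffice there
\cite[Thm.~4]{BM} and never suffice here. Our feedback adapts the
frequency iteration of Lebeau and Robbiano \cite{LR}. The converse adapts
Bang's proof of the Denjoy--Carleman theorem \cite{Ba}; see also
\cite{NSV}. The exact threshold uses the passage from wave to heat control
due to Russell \cite{Ru} and developed by Miller \cite{Mi}. The exponent
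$1/2$ has a counterpart for fractional diffusion in continuous time
\cite{MZ}.

\section{Time Scales Background}

\subsection{Calculus and Exponential Functions}

Throughout, $\T\subset\R$ is compact with $\min\T=0$ and $\max\T=T>0$. The
forward jump is $\s(t)=\inf\{s\in\T:s>t\}$, with $\s(T)=T$. We write
$\mu(t)=\s(t)-t$ and $f^\s=f\circ\s$. A point is \emph{right-scattered} if
$\mu(t)>0$, and \emph{right-dense} or \emph{left-dense} if it is a limit of
larger or of smaller points of $\T$. The derivative $f^\D$ is
$(f^\s-f)/\mu$ at right-scattered points and the derivative along $\T$
elsewhere. The integral $\int_s^t f\,\D\tau$ is taken over
$\T\cap[s,t)$, against Lebesgue measure plus a mass $\mu(\tau)$ at each
right-scattered $\tau$. The spaces $L^p(\T)$ refer to this measure.

For $\lambda\ge0$, the cylinder transformation is
$\xi_\mu(\lambda)=\mu^{-1}\log(1+\mu\lambda)$, with
$\xi_0(\lambda)=\lambda$. For $s\le t$ in $\T$, the exponential function is
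\begin{equation}\label{exp}
 e_\lambda(t,s)=\exp\int_s^t\xi_{\mu(\tau)}(\lambda)\,\D\tau
 =e^{\lambda|\T\cap[s,t]|}\prod_{s\le\tau<t}(1+\lambda\mu(\tau)).
\end{equation}
It is nondecreasing in $\lambda$, is multiplicative over adjacent
intervals, and satisfies
\begin{equation}\label{bern}
 1+\lambda(t-s)\le e_\lambda(t,s)\le e^{\lambda(t-s)}.
\end{equation}

We will use the induction principle \cite[Thm.~1.7]{BP}. An assertion holds
on all of $\T$ if it holds at $0$, passes from a right-scattered $t$ to
$\s(t)$, passes from a right-dense $t$ to a right neighborhood, and passes
from all earlier points to a left-dense point.

\subsection{The Dynamic Heat Equation}

Let $\Omega$ be a bounded, connected Euclidean domain with smooth boundary.
Let $\omega\subset\Omega$ be open, nonempty, and not dense, so that
\[
 d:=\sup_{x\in\Omega}\dist(x,\omega)>0 .
\]
We call $(\Omega,\omega)$ a \emph{geometry}. Norms and inner products
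without subscripts are those of $L^2(\Omega)$. Let $L$ be the positive
Dirichlet Laplacian, $\lambda_1$ its first eigenvalue, and $\varphi_1>0$
the corresponding unit eigenfunction. Let $\Pi_N$ be the orthogonal
projection onto the span $X_N$ of the eigenfunctions with eigenvalue at
most $N^2$, and let $\chi$ be multiplication by the indicator of $\omega$.
The state equation is
\begin{equation}\label{heat}
 y^\D(t)=-Ly^\s(t)+\chi u(t),\qquad y(0)=y_0 .
\end{equation}
The shift on the right is needed for well-posedness in $L^2(\Omega)$, since
without it each gap would cost two derivatives. We interpret \eqref{heat}
mode by mode, in integrated form. For $u\in L^1(\T;L^2(\Omega))$ the
solution is continuous and satisfies
\begin{equation}\label{voc}
 y(t)=S(t,s)y(s)+\int_s^tS(t,\tau)\chi u(\tau)\,\D\tau,
 \qquad S(t,s):=e_L(t,s)^{-1}.
\end{equation}

\begin{definition}
Equation \eqref{heat} is \emph{null controllable} if for every
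$y_0\in L^2(\Omega)$ some $u\in L^2(\T;L^2(\Omega))$ gives $y(T)=0$.
\end{definition}

Projected onto $X_N$, the equation has the form $x^\D=A(t)x+B(t)u$ used in
\cite{JDGM}, with $A=-L(I+\mu L)^{-1}$ and $B=(I+\mu L)^{-1}\Pi_N\chi$. Its
controllability Gramian is
\[
 \G_N=\int_0^Te_L(t,0)\Pi_N\chi\Pi_Ne_L(t,0)\,\D t .
\]
By the range inclusion theorem \cite{Do}, null controllability means that
for some $\varepsilon>0$,
\[
 \varepsilon\|S(T,0)g\|^2\le\int_0^T\|\chi S(T,t)g\|^2\,\D t
 \qquad\text{for all }g .
\]
It suffices to test $g\in\bigcup_N X_N$. Substituting $f=S(T,0)g$ shows
that null controllability is equivalent to $\G_N\ge\varepsilon I$ on $X_N$
with $\varepsilon$ independent of $N$.

\subsection{Two Properties of the Laplacian}

The spectral inequality \cite{LR,JL}, \cite[Thm.~1]{BM} states that
$\|f\|\le Ce^{CN}\|\chi f\|$ for $f\in X_N$. Since $X_N=\{0\}$ for
$N^2<\lambda_1$, we may choose $C_0=C_0(\Omega,\omega)>0$ so that
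\[
 \|f\|\le(e^{C_0N}-1)\|\chi f\|,\qquad f\in X_N,\quad N\ge0 .
\]
Thus $G_N:=\Pi_N\chi\Pi_N$ is invertible on $X_N$. As
$\|\chi G_N^{-1}f\|^2=\ip{G_N^{-1}f}{f}$, we have
\begin{equation}\label{spec}
 \|\chi G_N^{-1}\Pi_N\|\le e^{C_0N}-1 .
\end{equation}

The second property is finite propagation speed for the wave equation. If
$\psi\in C_c^\infty(\Omega)$ and $\dist(\supp\psi,\omega)\ge d'$, then
\begin{equation}\label{speed}
 \chi\cos(r\sqrt L)\psi=0,\qquad 0\le r<d' .
\end{equation}

\section{Linear State Feedback and Its Limits}

For $R,\beta>0$ consider the scalar problem
\[
 w^\D=R^{-2}w\log^2w,\qquad w(0)=e^\beta .
\]
The right side is locally Lipschitz, so there is a unique maximal forward
solution, and it is increasing. Either it exists on all of $\T$, or it
tends to infinity at a left-dense point $t^*\le T$. In the second case we
say that it \emph{blows up} and set $w(t)=\infty$ for $t\ge t^*$. The
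function $b=b_{R,\beta}:=\log w$ is continuous from $\T$ to $(0,\infty]$.
While it is finite,
\begin{equation}\label{b}
 b(t)-b(s)=\int_s^t\xi_{\mu(\tau)}\bigl(b(\tau)^2/R^2\bigr)\,\D\tau .
\end{equation}
Thus $b'=b^2/R^2$ on an interval, and a gap of length $\mu$ adds
$\log(1+\mu b^2/R^2)$ to $b$.

\begin{definition}
The \emph{control radius} of $\T$ is
\[
 R_*(\T):=\sup\{R>0: b_{R,\beta}\text{ blows up for some }\beta>0\},
\]
with $R_*(\T)=0$ if this set is empty.
\end{definition}

Rescaling \eqref{b} gives $R_*(a^2\T)=aR_*(\T)$ for $a>0$, so $R_*$ scales
as a length.

The function $b$ also divides $\T$ into \emph{windows}. Put $t_0=0$ and
\begin{equation}\label{windows}
 b_j:=b(t_j),\qquad t_{j+1}:=\min\{t\in\T:b(t)\ge2b_j\}.
\end{equation}
The $j$th window is $W_j=\{t\in\T:b_j\le b(t)<2b_j\}$. It is
\emph{complete} if $t_{j+1}$ exists. If $b$ blows up, there are infinitely
many windows and $t_j\uparrow t^*$. Otherwise finitely many windows cover
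$\T$, and the last is incomplete. For a complete window,
\begin{equation}\label{ratio}
 2b_j\le b_{j+1}\le3b_j\qquad\text{if }b_j\ge8\sqrt T/R .
\end{equation}
Indeed, $b_{j+1}=2b_j$ if $t_{j+1}$ is left-dense. Otherwise
$b_{j+1}\le2b_j+\log(1+4Tb_j^2/R^2)$, and we use
$\log(1+x^2)\le2\sqrt x$.

We first describe the input on one window. It removes new modes without
interrupting the dissipation gained from those already removed.

\begin{lemma}\label{onewindow}
Let $s<s'$ be points of $\T$, let $0\le M\le N$, and suppose that
$\Pi_My(s)=0$. The input
\begin{equation}\label{law}
 u(t)=-\frac{1}{s'-s}\,\chi G_N^{-1}\Pi_NS(t,s)y(s),\qquad s\le t<s',
\end{equation}
gives $\Pi_Ny(s')=0$. Moreover, $\|y(t)\|$ for $s\le t\le s'$ and
$(s'-s)\|u(t)\|$ for $s\le t<s'$ are both at most
\[
 e^{C_0N}e_{M^2}(t,s)^{-1}\|y(s)\| .
\]
\end{lemma}

\begin{proof}
We have $\Pi_N\chi u(t)=-(s'-s)^{-1}S(t,s)\Pi_Ny(s)$, so \eqref{voc} yields
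\begin{equation}\label{low}
 \Pi_Ny(t)=\frac{s'-t}{s'-s}\,S(t,s)\Pi_Ny(s).
\end{equation}
This proves the first assertion. On the kernel of $\Pi_M$, the norm of
$S(t,\tau)$ is at most $e_{M^2}(t,\tau)^{-1}$. By \eqref{spec},
\[
 (s'-s)\|u(\tau)\|\le(e^{C_0N}-1)\,e_{M^2}(\tau,s)^{-1}\|y(s)\| .
\]
Also $\Pi_M\chi u(\tau)=\Pi_M\Pi_N\chi u(\tau)=0$. The integral in
\eqref{voc} therefore has norm at most
$(e^{C_0N}-1)e_{M^2}(t,s)^{-1}\|y(s)\|$. Adding the free term completes the
proof.
\end{proof}

By \eqref{low}, the input \eqref{law} is the linear state feedback
$u(t)=K(t)y(t)$ with
\[
 K(t)=-(s'-t)^{-1}\chi G_N^{-1}\Pi_N .
\]

\begin{theorem}[{\bf Decay Under Feedback}]\label{upper}
Let $R>12C_0$, $\beta\ge8\sqrt T/R$, and $b=b_{R,\beta}$. Set
\[
 E(t):=\exp\bigl(3\beta-(1-12C_0/R)\,b(t)\bigr).
\]
There is a time-varying linear feedback such that, for every $y_0$,
\[
 \|y(t)\|\le E(t)\|y_0\|,\qquad \|u(t)\|\le4R^{-2}b(t)E(t)\|y_0\|
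\]
where $b(t)<\infty$, and $y(t)=u(t)=0$ where $b(t)=\infty$.
\end{theorem}

\begin{proof}
Put $N_0=0$ and $N_j=2b_j/R$ for $j\ge1$. On each complete window use
Lemma~\ref{onewindow} with $s=t_j$, $s'=t_{j+1}$, $M=N_j$, and
$N=N_{j+1}$. Elsewhere put $u=0$. By induction, $\Pi_{N_j}y(t_j)=0$.

For $j\ge1$ we have $b/R\le N_j$ on $W_j$, so \eqref{b} gives
$e_{N_j^2}(t,t_j)\ge e^{b(t)-b_j}$ for $t\in W_j$, and also for
$t=t_{j+1}$ if that point exists. Multiplying the estimates of the lemma,
we find on a complete window $W_j$ that $\|y(t)\|$ and
$(t_{j+1}-t_j)\|u(t)\|$ are at most
\[
 \exp\Bigl(C_0\sum_{i=1}^{j+1}N_i+b_1-b(t)\Bigr)\|y_0\| .
\]
This includes $j=0$, since then $b(t)\le b_1$. By \eqref{ratio},
$b_1\le3\beta$ and
\[
 \sum_{i=1}^{j+1}N_i\le2N_{j+1}\le12b_j/R\le12b(t)/R .
\]
The exponential is thus at most $E(t)$. Since $\xi_\mu(\lambda)\le\lambda$,
we also have
\[
 b_j\le b_{j+1}-b_j\le(2b_j/R)^2(t_{j+1}-t_j),
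\]
and so $(t_{j+1}-t_j)^{-1}\le4b(t)/R^2$. This proves both bounds on
complete windows.

On an incomplete window with $j\ge1$, the same estimate for $y$ holds
without the term $N_{j+1}$. If $W_0$ is incomplete, then $E\ge1$ and
$\|y(t)\|\le\|y_0\|$. Finally, the input is bounded, so $y$ is continuous.
If $b$ blows up at $t^*$, then $E(t)\to0$ as $t\uparrow t^*$. Hence
$y(t^*)=0$, and $y$ remains zero.
\end{proof}

For the converse we show that the influence of the input is analytic in
space away from $\omega$, with constants independent of the time scale. The
use of \eqref{speed} to estimate functions of $L$ follows \cite{CGT}. We
set $0^0=1$.

\begin{lemma}\label{offdiag}
Let $\psi\in C_c^\infty(\Omega)$ satisfy $\|\psi\|=1$ and
$\dist(\supp\psi,\omega)\ge3d/4$. For all $s\le t$ in $\T$ and all integers
$k\ge0$,
\[
 \|\chi S(t,s)L^k\psi\|\le2(3k/d)^{2k}.
\]
\end{lemma}

\begin{proof}
Put $d'=3d/4$. For $\operatorname{Re}z>0$,
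\[
 e^{-zL}=(\pi z)^{-1/2}\int_0^\infty e^{-r^2/(4z)}\cos(r\sqrt L)\,dr .
\]
With $a=\operatorname{Re}(1/z)$, property \eqref{speed} gives
$\|\chi e^{-zL}\psi\|\le(a|z|)^{-1/2}e^{-ad'^2/4}$. On a circle
$|z-h|=h/2$ with $h>0$, we have $a\ge2/(3h)$ and $a|z|\ge\cos(\pi/6)$.
Cauchy's estimate and maximization over $h$ now yield
\begin{align*}
 \|\chi e^{-hL}L^k\psi\|
 &\le2\,k!\,(2/h)^ke^{-d'^2/(6h)}\\
 &\le2\Bigl(\frac{12k^2}{e\,d'^2}\Bigr)^k\le2(3k/d)^{2k}.
\end{align*}
The left side vanishes for $h=0$. Let
\[
 H=|\T\cap[s,t]|+\sum_{s\le\tau<t}\mu(\tau)Z_\tau,
\]
where the $Z_\tau$ are independent exponential random variables of mean
one. Then $H$ has mean $t-s$, and \eqref{exp} says that $S(t,s)$ is the
expectation of $e^{-HL}$. Averaging the preceding bound proves the lemma.
\end{proof}

\begin{theorem}[{\bf Limit on the Decay}]\label{lower}
Let $y_0\ne0$ be a finite linear combination of eigenfunctions of $L$.
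There is $c=c(y_0,\Omega,\omega)>0$ such that, on every compact time scale
and for every $u\in L^1(\T;L^2(\Omega))$,
\[
 \|y(t)\|\ge e^{-3b_{R,\beta}(t)},\qquad
 R=d/12,\quad\beta=c+\log(1+\|u\|_{L^1}).
\]
\end{theorem}

\begin{proof}
Since $y_0$ is real analytic and nonzero, we can choose $\psi$ as in
Lemma~\ref{offdiag} with $\ip{y_0}{\psi}\ne0$. Put
$f_k(t)=\ip{y(t)}{L^k\psi}$. The function $L^k\psi$ vanishes on $\omega$,
so \eqref{heat} gives
\begin{equation}\label{chain}
 f_k(t')=f_k(t)-\int_t^{t'}f_{k+1}(\s(\tau))\,\D\tau .
\end{equation}
The numbers $\|L^ky_0\|$ grow at most geometrically. By \eqref{voc} and
Lemma~\ref{offdiag}, there is therefore $A=A(y_0,\Omega,\omega)\ge2$ with
\[
 |f_k(t)|\le\|L^ky_0\|+2(3k/d)^{2k}\|u\|_{L^1}
 \le A(1+\|u\|_{L^1})(3k/d)^{2k}.
\]
Define
\[
 M=e^2A(1+\|u\|_{L^1}),\qquad m_k=(3ek/d)^{2k},\qquad
 g_k=\frac{f_k}{Mm_k}.
\]
Then $|g_k|\le e^{-2(k+1)}$. Hence $V(t):=\max_{k\ge0}|g_k(t)|$ exists and
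is continuous. Taking $c=\log(e^2A/|\ip{y_0}{\psi}|)$ ensures that
$V(0)\ge e^{-\beta}$. We claim that, with $b=b_{R,\beta}$,
\begin{equation}\label{bang}
 V(t)\ge e^{-b(t)},\qquad t\in\T .
\end{equation}

We apply the induction principle. The claim passes to left-dense points by
continuity, and it is trivial where $b=\infty$. Suppose it holds at a point
$t$ with $b(t)<\infty$, and choose $k$ with $V(t)=|g_k(t)|$. Then
$2(k+1)\le b(t)$. Since $3e^2/2<12$,
\[
 \kappa:=\frac{m_{k+1}}{m_k}\le\Bigl(\frac{3e^2(k+1)}{d}\Bigr)^2
 <\frac{b(t)^2}{R^2}.
\]
If $t$ is right-scattered, \eqref{chain} gives
$V(t)\le(1+\mu(t)\kappa)V(\s(t))$, and thus
\[
 V(\s(t))\ge\frac{e^{-b(t)}}{1+\mu(t)b(t)^2/R^2}=e^{-b(\s(t))}.
\]
If $t$ is right-dense, then as $t'\downarrow t$ in $\T$, \eqref{chain} and
\eqref{b} give
\begin{align*}
 V(t')&\ge V(t)\bigl[1-(\kappa+o(1))(t'-t)\bigr],\\
 e^{-b(t')}&=e^{-b(t)}\bigl[1-(b(t)^2/R^2+o(1))(t'-t)\bigr].
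\end{align*}
The strict inequality for $\kappa$ proves the claim on a right neighborhood
of $t$. This establishes \eqref{bang}.

It remains to pass from $V$ to $\|y\|$. Fix $t$ with $b(t)<\infty$ and put
$h=R^2/(2b(t))$. Replace the part of $\T$ after $t$ by the real interval
$[t,t+h]$, and use zero input there. The preceding argument applies to the
new time scale with the same $M$ and $\beta$. Solving $b'=b^2/R^2$ gives
$b(t+h)=2b(t)$. On the other hand,
$\|L^ke^{-hL}\|\le(k/(eh))^k$ and $(a/k)^k\le e^{a/e}$, so
\[
 V(t+h)\le\frac{\|y(t)\|}{M}\exp\Bigl(\frac{d^2}{9e^4h}\Bigr)
 =\frac{\|y(t)\|}{M}\exp\bigl(32e^{-4}b(t)\bigr)\le\|y(t)\|e^{b(t)}.
\]
Together with $V(t+h)\ge e^{-2b(t)}$, this proves the theorem.
\end{proof}

The two estimates combine to give the main result.

\begin{theorem}[{\bf Blow-up Criterion for Null Controllability}]
\label{main}
Let $\T$ be any compact time scale and $(\Omega,\omega)$ any geometry.
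\begin{itemize}
\item[(i)] If $R_*(\T)>12C_0(\Omega,\omega)$, then \eqref{heat} is null
controllable by a linear feedback that produces bounded inputs.
\item[(ii)] If $R_*(\T)<d/12$, then no nonzero finite combination of
eigenfunctions can be steered to zero, even by an $L^1$ input.
\end{itemize}
Consequently, \eqref{heat} is null controllable for every geometry if and
only if $R_*(\T)=\infty$, and for no geometry if and only if $R_*(\T)=0$.
If $0<R_*(\T)<\infty$, it is null controllable for all sufficiently small
dilates of a given geometry and for no sufficiently large dilate.
\end{theorem}

\begin{proof}
For (i), choose $R>12C_0$ and a solution $b$ that blows up. Use zero input
until a time $s$ with $8\sqrt T/R\le b(s)<\infty$. Then apply
Theorem~\ref{upper} on $\T\cap[s,T]$ with $\beta=b(s)$. For (ii),
$b_{d/12,\beta}(T)$ is finite for every $\beta$, so Theorem~\ref{lower}
gives $y(T)\ne0$.

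The problem for $(a\Omega,a\omega)$ on $\T$ is a rescaling of the problem
for $(\Omega,\omega)$ on $a^{-2}\T$, and
$R_*(a^{-2}\T)=R_*(\T)/a$. The remaining assertions follow from this and
from (i) and (ii).
\end{proof}

For diffusion, this answers the two questions from \cite{JDGM} recalled in
the introduction. The Gramians have a dimension-free lower bound in every
geometry exactly when $R_*(\T)=\infty$, and in that case the single rule
\eqref{windows} provides the windows. Three further questions remain.
\begin{itemize}
\item[(Q1)] What is $R_*$ for familiar time scales?
\item[(Q2)] Can the threshold be found exactly when $0<R_*<\infty$?
\item[(Q3)] How close to zero can the state be brought on a finite grid?
\end{itemize}

\section{Results on Particular Time Scales}

\subsection{The Critical Dimension}

By a \emph{grid with steps} $\mu_1,\mu_2,\ldots>0$ we mean the time scale
$\{s_0,s_1,\dots\}\cup\{T\}$, where $s_j=\mu_1+\dots+\mu_j\uparrow T$. A
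\emph{symmetric Cantor set} is built from $[0,T]$ by repeatedly deleting
middle intervals, so that level $k$ consists of $2^k$ blocks of length
$\ell_k$.

\begin{theorem}\label{examples}
Let $\T$ be a compact time scale.
\begin{itemize}
\item[(i)] If $\T$ has Hausdorff dimension greater than $1/2$, then
$R_*(\T)=\infty$.
\item[(ii)] If $\T$ has no left-dense point, then $R_*(\T)=0$.
\item[(iii)] For a grid with $j^2\mu_j\to\tau\in[0,\infty]$, we have
$\sqrt{\tau/2}\le R_*(\T)\le\pi\sqrt\tau$.
\item[(iv)] For a symmetric Cantor set with
$0<a\le\ell_{k+1}/\ell_k<1/2$, we have $R_*(\T)=\infty$ if
$\sum_k2^{-k}\ell_k^{-1/2}<\infty$, and $R_*(\T)=0$ otherwise.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that, for some $R$, no solution blows up. Take $\beta\ge1$ and
put $\delta_j=R^2/b_j^2$. By \eqref{bern} and \eqref{b}, $b$ increases by
at least $\log2$ between points of $W_j$ that are at least $\delta_j$
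apart. Hence $W_j$ is covered by at most $1+b_j/\log2\le3b_j$ intervals of
length $\delta_j$. The windows cover $\T$, and $b_j\ge2^j\beta$. For every
$\alpha>1/2$,
\[
 \sum_j3b_j\delta_j^\alpha\le3R^{2\alpha}\sum_{j\ge0}(2^j\beta)^{1-2\alpha}
 \longrightarrow0\qquad(\beta\to\infty).
\]
Thus the dimension is at most $1/2$.

(ii) Blow-up can occur only at a left-dense point.

(iii) Suppose $\mu_j\ge\tau'/j^2$ for $j\ge J$, where $\tau'>0$. Take
$R^2=\tau'/2$ and $\beta=J$. For $j\ge J$, the inequality
$b(s_{j-1})\ge j$ implies $b(s_j)\ge j+\log3\ge j+1$, so $b$ blows up.
Suppose instead that $\mu_j\le\tau'/j^2$ eventually. Since
$\sum_{j\ge1}\log(1+x^2/j^2)\le\pi x$, a solution that blows up satisfies
\[
 b(t)-\beta\le\log e_{b(t)^2/R^2}(T,0)
 \le\pi\sqrt{\tau'}\,b(t)/R+O(\log b(t))
\]
as $b(t)\to\infty$. This forces $R\le\pi\sqrt{\tau'}$.

(iv) Let $\nu$ be the measure giving mass $2^{-k}$ to each level-$k$ block.
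For $s<t$ in $\T$, $k\ge1$, and $a\le\lambda\ell_k\le4$, we have
\begin{equation}\label{count}
 c\bigl(2^k\nu[s,t]-2\bigr)\le\log e_\lambda(t,s)
 \le C\bigl(2^k\nu[s,t]+k^2\bigr),
\end{equation}
with $c,C>0$ depending only on $a$. To see this, note that $[s,t]$ contains
at least $2^m\nu[s,t]-2$ blocks of level $m$ and meets at most
$2^m\nu[s,t]+2$. By \eqref{bern}, a level-$k$ block contributes between
$\log(1+a)$ and $4$. The middle gap of a block of level $m<k$ contributes
at most $\log(1+4a^{m-k})\le C(k-m)$. Summation gives \eqref{count}.

Fix $R$, put $x_k=2^{-k}\ell_k^{-1/2}$, and let $k_j$ be the least $k$ with
$\ell_k\le R^2/b_j^2$. Then $k_j=O(\log b_j)$. Apply \eqref{count} with
$\lambda=b_j^2/R^2$ and $\lambda=4b_j^2/R^2$, and use \eqref{b} and
\eqref{ratio}. For large $b_j$, a complete window satisfies
\[
 \nu(W_j)\asymp b_j2^{-k_j}\asymp x_{k_j},
\]
and an incomplete window satisfies the corresponding upper bound. The
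constants are independent of $j$ and $\beta$. By \eqref{ratio}, the
sequence $k_j$ has bounded jumps and bounded multiplicities in this range.
Also $x_{k+1}\asymp x_k$.

If $b$ blows up, then $\sum_j\nu(W_j)\le1$ implies $\sum x_k<\infty$.
Conversely, if $\sum x_k<\infty$, the windows have total mass less than one
when $\beta$ is large. They do not cover $\T$, so $b$ blows up. As $R$ was
arbitrary, (iv) follows.
\end{proof}

In particular, the Cantor set with $\ell_k=\theta^kT$ supports null
controllability in every geometry if $\theta>1/4$, and in none if
$\theta\le1/4$. The value $\theta=1/4$ corresponds to dimension $1/2$. The
quantum time scale $\{q^{-k}:k\ge0\}\cup\{0\}$, $q>1$, and its mirror image
both have radius zero. The order of the gaps also matters. The grid with
$\mu_j=j^{-3/2}$ has infinite radius and its mirror image has radius zero,
although the two have the same free propagator $S(T,0)$.

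\subsection{An Exact Threshold}

To answer (Q2), consider a grid with nonincreasing steps, and put
\[
 P_j(\lambda)=\prod_{i=1}^j(1+\mu_i\lambda),\qquad
 \Gamma(x)=\sum_{i\ge1}\log\max\{1,\mu_ix^2-1\}.
\]
With $y_j=y(s_j)$ and $u_j=u(s_{j-1})$, equation \eqref{heat} reads
\begin{equation}\label{euler}
 (I+\mu_jL)y_j=y_{j-1}+\mu_j\chi u_j .
\end{equation}
We say that the geometry has property $(W_\ell)$ if
\[
 \|f\|^2\le C\int_0^\ell\|\chi\cos(r\sqrt L)f\|^2\,dr,
 \qquad f\in L^2(\Omega).
\]
This holds for every $\ell>d$ if $\Omega$ is an interval. It also does if
$\Omega$ is a ball and $\omega$ is the complement of a smaller concentric
closed ball. In both cases every reflected ray of length greater than $2d$
meets $\omega$. The wave equation is then observable on $(-\ell,\ell)$ by
\cite{BLR}, and $(W_\ell)$ is that estimate for solutions even in time.

\begin{theorem}\label{exact}
Let $\T$ be a grid with nonincreasing steps.
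\begin{itemize}
\item[(i)] If $(W_\ell)$ holds and $\liminf_{x\to\infty}\Gamma(x)/x>\ell$,
then \eqref{heat} is null controllable with bounded inputs.
\item[(ii)] If $\limsup_{x\to\infty}\Gamma(x)/x<d$, then no $L^1$ input
steers $\varphi_1$ to zero.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By $(W_\ell)$ and duality, every $y_0$ has the form
\[
 y_0=\int_0^\ell\cos(r\sqrt L)\chi g(r)\,dr,
 \qquad g\in L^2(0,\ell;L^2(\Omega)).
\]
We expand the cosine in a Newton series. Let $x_j=\sqrt{2/\mu_j}$. Since
the steps are nonincreasing, the circle $|\zeta|=x_j^2$ encloses the zeros
of $P_j$, and on it
\[
 |P_j(\zeta)|\ge\prod_{i\le j}(\mu_ix_j^2-1)=e^{\Gamma(x_j)}.
\]
Hence the coefficients
\[
 c_j(r):=\frac1{2\pi i}\oint_{|\zeta|=x_j^2}
 \frac{\cos(r\sqrt\zeta)}{P_j(\zeta)}\,d\zeta
\]
satisfy $|c_j(r)|\le x_j^2e^{\ell x_j-\Gamma(x_j)}$ for $0\le r\le\ell$.
They are real and uniformly bounded. Fix $\lambda>0$ and insert the
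telescoping identity
\[
 \frac1{\zeta-\lambda}
 =\sum_{j=1}^J\frac{\mu_jP_{j-1}(\lambda)}{P_j(\zeta)}
 +\frac{P_J(\lambda)}{P_J(\zeta)(\zeta-\lambda)}
\]
into Cauchy's formula on $|\zeta|=x_J^2$. Since
$P_J(\lambda)\le e^{\lambda T}$, the remainder is
$O(e^{\ell x_J-\Gamma(x_J)})$ and tends to zero. Thus, uniformly for
$0\le r\le\ell$,
\[
 \cos(r\sqrt\lambda)=\sum_{j\ge1}\mu_jP_{j-1}(\lambda)c_j(r).
\]
The bounded input $u_j=-\int_0^\ell c_j(r)g(r)\,dr$ therefore satisfies
\[
 y_0+\sum_{j\ge1}\mu_jP_{j-1}(L)\chi u_j=0
\]
in every mode. By \eqref{voc}, this says that $y(T)=0$.

(ii) Suppose an $L^1$ input steers $\varphi_1$ to zero. Since
$\Gamma(\sqrt{3/\mu_j})\ge j\log2$, the hypothesis gives
$\mu_j=O(j^{-2})$. Consequently $|P_j(-z^2)|\le e^{C|z|}$ for all $j$ and
all complex $z$. It follows that
\[
 Y(z)=\sum_{j\ge1}\mu_jP_{j-1}(-z^2)y_j,\qquad
 F(z)=\sum_{j\ge1}\mu_jP_{j-1}(-z^2)\chi u_j
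\]
are even entire functions of exponential type. Multiply \eqref{euler} by
$P_{j-1}(-z^2)$ and sum. Since $y_j\to0$, we obtain, mode by mode,
\[
 (L+z^2)Y(z)=\varphi_1+F(z).
\]
Choose $d'$ with $\limsup\Gamma(x)/x<d'<d$. Choose a real test function
$\psi$ as in \eqref{speed}, with $\|\psi\|=1$ and
$\ip{\varphi_1}{\psi}\ne0$, and set
\[
 H(z)=(\lambda_1+z^2)\ip{Y(z)}{\psi}-\ip{\varphi_1}{\psi}.
\]
For real $x>0$,
\[
 H(x)=(\lambda_1+x^2)\ip{F(x)}{\chi(L+x^2)^{-1}\psi}.
\]
The formula $(L+x^2)^{-1}=x^{-1}\int_0^\infty e^{-xr}\cos(r\sqrt L)\,dr$
and \eqref{speed} give $\|\chi(L+x^2)^{-1}\psi\|\le x^{-2}e^{-d'x}$.
Moreover, $|P_j(-x^2)|\le e^{\Gamma(x)}$, so
$\|F(x)\|\le e^{\Gamma(x)}\|u\|_{L^1}$. Hence the even function $H$ decays
exponentially on $\R$.

The Fourier transform of $H$ is therefore analytic. By the Paley--Wiener
theorem it also has compact support, so $H\equiv0$. This contradicts
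$H(i\sqrt{\lambda_1})=-\ip{\varphi_1}{\psi}$.
\end{proof}

\begin{corollary}[{\bf Minimal Control Time}]\label{time}
Suppose $(W_\ell)$ holds for every $\ell>d$, as it does when $\Omega$ is an
interval. Let the steps be nonincreasing with
$j^2\mu_j\to\tau\in(0,\infty)$, and put
\[
 \tau_*=\frac{d^2}{4\log^2(1+\sqrt2)} .
\]
Then \eqref{heat} is null controllable if $\tau>\tau_*$, and is not if
$\tau<\tau_*$. In particular, for the grids $s_j=Tj/(j+1)$, the infimum of
the null control times $T$ is $\tau_*$.
\end{corollary}

\begin{proof}
Compare $\mu_j$ with $(\tau\pm\varepsilon)/j^2$. The finitely many
exceptional terms contribute $O(\log x)$ to $\Gamma(x)$, and Riemann sums
give
\[
 \lim_{x\to\infty}\frac{\Gamma(x)}{x}
 =\sqrt\tau\int_0^{1/\sqrt2}\log(v^{-2}-1)\,dv
 =2\sqrt\tau\,\log(1+\sqrt2).
\]
Now apply Theorem~\ref{exact}. For the last assertion,
$\mu_j=T/(j(j+1))$, so $\tau=T$.
\end{proof}

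The number $2\log(1+\sqrt2)$ is familiar from the convergence theory of
Stirling's interpolation series \cite{No}, which is the Newton series
associated with quadratically spaced nodes.

\subsection{The Implicit Euler Scheme}

A finite time scale has radius zero, but Theorem~\ref{upper} still applies.
It answers (Q3) with the optimal leading term in the exponent.

\begin{theorem}\label{finite}
Fix a geometry and $T>0$.
\begin{itemize}
\item[(i)] For each $\eta\in(0,1)$ there is $M$ such that, on the uniform
grid of $[0,T]$ with $n$ steps and for all large $n$, a linear feedback
gives
\[
 \max_j\|u_j\|\le M\|y_0\|,\qquad\|y(T)\|\le n^{-(1-\eta)n}\|y_0\| .
\]
\item[(ii)] There is $C$ such that, on any grid of $[0,T]$ with $n$ steps
and for any input, the solution with $y_0=\varphi_1$ satisfies
$\|y(T)\|\ge(Cn)^{-n}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $R$ with $12C_0/R\le\eta/4$. Then choose $\beta\ge8\sqrt T/R$
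with $4R^2/(T\beta)\le\eta/8$. The input in Theorem~\ref{upper} is bounded
independently of $n$.

Put $h=T/n$. While $hb^2\le R^2$, each step adds at least $hb^2/(2R^2)$ to
$b$. At most $1+2R^2/(h2^i\beta)$ such steps start with
$2^i\beta\le b<2^{i+1}\beta$. This phase therefore takes at most
$\eta n/8+O(\log n)$ steps. Each later step adds at least $\log2$. After
$\lceil\eta n/8\rceil$ further steps we have $b\ge(\eta n/8)\log2$, and
from then on each step adds at least $\log n-O(1)$. Thus
\[
 b(T)\ge(1-\eta/4-o(1))\,n\log n ,
\]
and Theorem~\ref{upper} gives the assertion.

(ii) Use the analytic cutoffs of \cite[Thm.~1.4.2]{Ho}. These are
nonnegative functions $\psi_n\in C_c^\infty(\Omega\setminus\overline\omega)$,
equal to one on a fixed ball, with $\|L^k\psi_n\|\le C_1(C_1n)^{2k}$ for
$0\le k\le n$. Testing \eqref{euler} successively gives
$\ip{\varphi_1}{\psi_n}=\ip{y(T)}{P_n(L)\psi_n}$. The left side is bounded
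below by a positive constant. Since $P_n$ has nonnegative coefficients and
$\sum\mu_j=T$,
\[
 \|P_n(L)\psi_n\|\le C_1P_n(C_1^2n^2)\le C_1(1+C_1^2Tn)^n ,
\]
and (ii) follows.
\end{proof}

Some limitations remain. For a fixed geometry and a general time scale,
Theorem~\ref{main} does not decide the range
$d/12\le R_*(\T)\le12C_0$, and Corollary~\ref{time} leaves the case
$\tau=\tau_*$ open. The gain $K(t)$ may be unbounded, although the input it
produces is bounded. Finally, as in \cite{JDGM}, the controller must know
the time scale up to the end of the current window.

\end{document}
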